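\documentclass{ifacconf}
\usepackage{natbib}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amssymb}
\DeclareMathOperator{\tow}{tow}

\begin{document}
\begin{frontmatter}

\title{Discrete-time Flatness along Almost All Trajectories: A Tower Law for the Number of Shifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The paper studies which nonlinear discrete-time systems possess a time-invariant flat output if singularities are admitted. It is known that flatness requires a reachable linearization along trajectories. We prove a converse under a controllability assumption. The assumption holds near every equilibrium with a reachable linearization, and on every bounded open set of states for unconstrained analytic submersive systems that are controllable in a fixed number of steps. It yields a time-invariant, piecewise smooth flat output along almost all trajectories in this set, with a finite number of shifts that depends on the trajectory. The fraction of flat-output signals which require more than $r$ shifts is bounded by a constant divided by a tower of twos of height proportional to $r$. Up to the factor in the height, this rate is optimal for generic systems with more states than inputs, and locally for every analytic single-input system that has a reachable linearization but is not static feedback linearizable. With at least two inputs, we also obtain, near an equilibrium with a reachable linearization, smooth flat outputs with a fixed number of shifts. They fail only where one component is nearly periodic with a short period. Two examples illustrate the results.
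\end{abstract}

\end{frontmatter}

\section{Introduction}

Flatness originates in the theory of continuous-time systems, see \cite{FLMR}. A discrete-time system is called flat if its trajectories correspond one-to-one to freely assignable signals, in such a way that each side is computed from a finite time window of the other (see \cite{DKS} and \cite{GM}). For linear systems this is equivalent to reachability. For nonlinear systems, there are efficient tests if only forward-shifts or only backward-shifts are allowed, see \cite{KDS} and \cite{SKS}, whereas the conditions of \cite{Kal} for the general case involve partial differential equations. An easily checked necessary condition is due to \cite{KDGS}: the linearization of a flat system along a trajectory is flat, and therefore reachable. The flat example of that paper is singular at all equilibria. Such singularities are common and are usually accepted, cf. also \cite{KLO}.

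The present contribution asks how far this necessary condition is from being sufficient once singularities are admitted. We insist that the flat output be time-invariant, and we measure how large the singular set must be for a given number of shifts.

Our main result concerns systems which satisfy a controllability assumption on a bounded open set of states (Assumption \ref{ass}). It holds, for instance, near every equilibrium with a reachable linearization. We construct a time-invariant flat output which is defined along almost every trajectory in this set and can be assigned almost every signal with values in a cube. The number $r_F$ of shifts in the parameterization depends on the signal, and for a uniformly distributed signal
\begin{equation}
\mathbb{P}(r_F>r)\le\frac{C}{\tow(\lfloor cr\rfloor)}\,,\label{upper}
\end{equation}
where $c,C>0$ are constants and $\tow(j)$ is a tower of $j$ twos. Conversely, for generic systems with more states than inputs, every flat output of this kind satisfies
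\begin{equation}
\mathbb{P}(r_F>r)\ge\frac{1}{\tow(4r+3)}\,.\label{lower}
\end{equation}
The same lower bound holds locally for all analytic single-input systems that have a reachable linearization and are not static feedback linearizable. For these systems no fixed number of shifts suffices. However, the number needed to reduce the singular set to measure $\varepsilon$ is exactly of the order of the iterated logarithm $\log^*(1/\varepsilon)$.

The flat output behind (\ref{upper}) is only piecewise smooth. For at least two inputs, and near an equilibrium with a reachable linearization, a second construction gives smooth maps with a fixed number of shifts and an explicit singular set. Neither result is a test for flatness in a full neighborhood of an equilibrium.

If a clock is available, a controllable system can be parameterized block by block, by prescribing its state at selected time-steps. This idea is familiar from multirate control, see \cite{GK}. A time-invariant flat output has to read the selected time-steps from the trajectory, and its inverse has to read the same time-steps from the free signal. For this we adapt the marker and filler method of \cite{KS} from ergodic theory. The markers are placed with the algorithm of \cite{CV}, and the lower bound uses the counting argument of \cite{Lin}. Tower-type bounds for finite-valued functions of independent random variables are due to \cite{AF} and \cite{HSW}. The new parts here are the construction of locally smooth, invertible maps that respect both the system equations and the markers, and the reduction of the lower bound to a coloring problem. A different relaxation of flatness, with infinitely many time derivatives, is proposed in \cite{Oll}.

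The remaining sections are arranged as follows: Section 2 defines flat outputs with singularities and discusses the controllability assumption. Section 3 contains the two constructions, and Section 4 the lower bound. Two examples follow in Section 5.

\paragraph*{Notation}

We write $|\cdot|$ for the maximum norm and $y[-r,r]$ for the window $(y(-r),\ldots,y(r))$ of a sequence. Superscripts denote components, and smooth means $C^\infty$. Null sets refer to the Lebesgue measure. The tower function is given by $\tow(0)=1$ and $\tow(j+1)=2^{\tow(j)}$, and $\log^*t$ is the least $j$ with $\tow(j)\ge t$. The value of the constant $C$ may change from line to line.

\section{Flatness with Singularities}

We consider time-invariant systems
\begin{equation}
x^+=f(x,u)\,,\quad z=(x,u)\in\mathcal{Z}\,,\label{sys}
\end{equation}
where $\mathcal{Z}\subset\mathbb{R}^n\times\mathbb{R}^m$ is open, $n,m\ge1$, and $f$ is a smooth submersion. A \emph{trajectory} is a solution $z:\mathbb{Z}\to\mathcal{Z}$, and a \emph{signal} is an arbitrary sequence $y:\mathbb{Z}\to\mathbb{R}^m$.

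A \emph{segment} of length $\ell$ is a finite solution $(z(0),\ldots,z(\ell-1))$. With the coordinates $x(0),u(0),\ldots,u(\ell-1)$, these segments form an open subset of $\mathbb{R}^{n+\ell m}$. On it we have the end map
\[
e=(x(0),x(\ell))\,,\quad x(\ell)=f(z(\ell-1))\,.
\]
The linearization along a segment is reachable if and only if $e$ is a submersion there. In this case we call the segment \emph{reachable}. Since $f$ is a submersion, so is the restriction to a subsegment, and every segment that contains a reachable one is reachable.

\begin{defn}\label{def}
A time-invariant flat output is a bijection $z\mapsto y$ between shift-invariant sets of trajectories and of signals, whose elements are called regular. It has to commute with the time shift and to satisfy the following conditions.
\begin{enumerate}
\item[(i)] For every regular trajectory there are $r\ge0$ and a smooth map $\varphi$ on a neighborhood of its segment on $[-r,r]$ such that
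\[
y(0)=\varphi(z[-r,r])
\]
for all regular trajectories with $z[-r,r]$ in this neighborhood.
\item[(ii)] For every regular signal there are $r\ge0$ and a smooth submersion $F=(F_x,F_u)$ from a neighborhood of its window on $[-r,r]$ to $\mathcal{Z}$ such that
\[
z(0)=F(y[-r,r])
\]
for all regular signals with $y[-r,r]$ in this neighborhood.
\end{enumerate}
The least such integers are denoted by $r_\varphi(z)$ and $r_F(y)$.
\end{defn}

It is important to note that $r_\varphi$ and $r_F$ count all shifts that are needed, including those which only decide which smooth branch applies. In the usual notion of flatness around an equilibrium, all trajectories and signals near the equilibrium are regular and both numbers are bounded. The parameterization is a submersion also in that case, see \cite{DKS}.

We say that a property holds for \emph{almost every} trajectory if there are null sets of segments, one for each length, such that the property holds whenever no segment of the trajectory belongs to them. The same terminology is used for signals. Probabilities for signals refer to independent values $y(k)$ that are uniformly distributed in an open cube $\mathcal{Y}\subset\mathbb{R}^m$.

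\begin{assum}\label{ass}
The set $\mathcal{O}\subset\mathbb{R}^n$ is nonempty, open and bounded, and for some $N_0\ge n$:
\begin{enumerate}
\item[(A1)] Almost every segment of length $N_0$ is reachable.
\item[(A2)] For every $\ell\ge N_0$, each pair of states in the closure $\overline{\mathcal{O}}$ is joined by a reachable segment of length $\ell$.
\end{enumerate}
\end{assum}

The assumption holds in two standard situations. First, let the linearization at an equilibrium be reachable, and let $\mathcal{Z}$ be a small neighborhood of it. Then all segments of length $n$ are reachable. By the implicit function theorem, all states in the closure of a small ball $\mathcal{O}$ can be steered to and from the equilibrium in $n$ steps. Hence we can take $N_0=2n$.

Second, let $f$ be analytic on $\mathcal{Z}=\mathbb{R}^n\times\mathbb{R}^m$, and suppose that every state can be steered to every state in $\nu$ steps. By Sard's theorem some segment of length $\nu$ is reachable, and by analyticity almost every one is. Any two states can be joined through such a segment in any number $\ell\ge3\nu$ of steps. Thus the assumption holds for every nonempty bounded open $\mathcal{O}$.

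\begin{rem}
Apart from null sets and the uniformity in $N_0$, condition (A2) is necessary. Suppose that almost every signal in $\mathcal{Y}$ is regular, and take two branches $F,\tilde F$ as in (ii), restricted to windows in $\mathcal{Y}$. For large $\ell$, the states $x(0)=F_x$ and $x(\ell)=\tilde F_x$ depend on disjoint windows, and together they form a submersion. Almost every pair in its image therefore comes from a regular signal. Near this signal, the connecting segment is a smooth function of finitely many signal values. By the chain rule, it is reachable.
\end{rem}

\section{Construction of Time-invariant Flat Outputs}

The main objective of this section is the following theorem.

\begin{thm}\label{main}
Under Assumption \ref{ass}, the system (\ref{sys}) has a time-invariant flat output with values in $\mathcal{Y}=(0,1)^m$ such that:
\begin{enumerate}
\item[(a)] Almost every trajectory with states in $\mathcal{O}$ and almost every signal in $\mathcal{Y}$ is regular.
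\item[(b)] The bound (\ref{upper}) holds for all $r$, with constants that depend only on $N_0$.
\end{enumerate}
If a stationary random trajectory is given whose states lie in $\mathcal{O}$ and whose segments have densities, then the flat output can be chosen such that (\ref{upper}) also holds for $r_\varphi$.
\end{thm}

The trajectory that belongs to a regular signal may leave $\mathcal{O}$. It stays in $\mathcal{Z}$, and returns to $\mathcal{O}$ within a bounded number of steps.

\subsection{Two Auxiliary Results}

Fix $N\ge1$. A labeling of a set $S\subset\mathbb{Z}$ is called \emph{proper} if distinct elements at a distance less than $N$ have different labels. The first lemma is the algorithm of \cite{CV} in the form needed here.

\begin{lem}\label{cv}
From a proper labeling of $S$ with $q$ labels one can compute
\begin{enumerate}
\item[(a)] a proper labeling with $6^{N-1}$ labels, called colors,
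\item[(b)] a set $M\subset S$ with mutual distances at least $N$, such that every element of $S$ has a distance less than $N$ from $M$.
\end{enumerate}
The result at $k$ is obtained by a shift-invariant rule from $S$ and the labels within distance $C_N(1+\log^*q)$ of $k$.
\end{lem}

\begin{pf}
Write the labels as binary numbers $0,\ldots,q-1$ and fix $1\le p<N$. For $k\in S$, let $i$ be the lowest bit position in which the labels of $k$ and $k+p$ differ, with $i=0$ if $k+p\notin S$. Replace the label of $k$ by $2i+\beta$, where $\beta$ is its own $i$-th bit. The labels of $k$ and $k+p$ remain different, and $q$ is replaced by $2\lceil\log_2q\rceil$. After $O(1+\log^*q)$ repetitions at most six labels are left. The tuple of the results for all $p$ gives (a). For (b), go through the colors in a fixed order, and add each element of the current color to $M$ unless $M$ already has an element at a distance less than $N$. \qed
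\end{pf}

An \emph{almost-diffeomorphism} between two open sets is a diffeomorphism between open subsets of full measure. Such maps can be composed and inverted.

\begin{lem}\label{triv}
Let $W\subset\mathbb{R}^{g+d}$ and $B\subset\mathbb{R}^g$ be nonempty and open, with $g\ge0$ and $d\ge1$. For every surjective submersion $e:W\to B$ there is an almost-diffeomorphism from $W$ to $B\times(0,1)^d$ with first component $e$.
\end{lem}

\begin{pf}
Cover $W$ by countably many relatively compact coordinate boxes in which $e$ is a projection. Remove from each box the closures of its predecessors, and decompose the rest into dyadic cubes. Then cut each cube into infinitely many slabs along a fiber coordinate. Up to a null set, $W$ is now a disjoint union of open sets $W_i\cong B_i\times(0,1)^d$, $i\ge1$, with open cubes $B_i$. Since $e$ is a surjective submersion, almost every $b\in B$ lies in some $B_i$, and hence in infinitely many.

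Let $B_{i,s}$ be the open set of all $b\in B_i$ that lie in exactly $s-1$ of the cubes $B_1,\ldots,B_{i-1}$ and on the boundary of none of them. For each $s\ge1$, the sets $B_{i,s}$ are disjoint and fill $B$ up to a null set. Map the part of $W_i$ over $B_{i,s}$ onto
\[
B_{i,s}\times(2^{-s},2^{1-s})\times(0,1)^{d-1}
\]
by an affine change of the first fiber coordinate. Together, these maps have the required property. \qed
\end{pf}

\subsection{Flatness along Almost All Trajectories}

We compare (\ref{sys}) with the linear shift register whose variables $z'=(x',u')$ are
\begin{equation}
\begin{aligned}
x'(k)&=(y^1(k),\ldots,y^1(k+n-1))\\
u'(k)&=(y^1(k+n),y^2(k),\ldots,y^m(k))\,.
\end{aligned}\label{reg}
\end{equation}
Its trajectories are simply the signals. Its segments of length $\ell\ge n$ have the coordinates $(e,v)$, where $v\in\mathbb{R}^{\ell m-n}$ collects the signal values that do not occur in the two end states. From now on, let $N=3N_0$.

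Call a segment \emph{movable} if it is reachable and none of the differentials of $z(i)$ and of $z(i)-z(i')$, $i\ne i'$, vanishes on $\ker\mathrm{d}e$. This is an open condition. We claim that a concatenation of three reachable parts is movable. There are two kinds of variations in $\ker\mathrm{d}e$ which are nonzero at time $i$:
\begin{enumerate}
\item[(I)] If $i$ precedes one of the parts, vary $u(i)$ and use the inputs of that part to return the state variation to zero. The variation vanishes before $i$ and after that part.
\item[(II)] If $i$ follows the first part, choose a nonzero vector in $\ker\mathrm{d}f$ at $z(i)$ and produce its state component by the earlier inputs. The variation vanishes after $i$.
\end{enumerate}
At least one of them is available for every $i$. Now let $i<i'$. If $i'$ is not in the last part, use (I) at $i'$. If $i$ is not in the first part, use (II) at $i$. Otherwise, use (I) at $i$ with the middle part. In each case exactly one of $z(i),z(i')$ moves, which proves the claim.

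Consequently, for $\ell\ge N$, almost every segment of (\ref{sys}) is movable by (A1), and each pair of states in $\overline{\mathcal{O}}$ is joined by a movable segment by (A2). All segments of (\ref{reg}) of these lengths are movable.

Next we attach labels to the points of $\mathbb{R}^{n+m}$. Put $q_j=\tow(2^j)$. The labels of level $j\ge1$ are given by a map
\[
a_j:\mathbb{R}^{n+m}\to\{1,\ldots,q_j\}
\]
which is constant on the half-open cubes of some grid. A \emph{type} $w$ consists of a length $\ell\in\{N,\ldots,2N-1\}$, of depths $d_0,\ldots,d_{\ell-1}\ge0$, and of values $w_{i,j}\in\{1,\ldots,q_j\}$ for $1\le j\le d_i$. Let $P_w$ be the open set of movable segments of (\ref{sys}) of length $\ell$ for which $a_j=w_{i,j}$ in a neighborhood of $z(i)$, for all $i$ and all $j\le d_i$. Define $P_w'$ likewise for (\ref{reg}), with the additional condition $v\in(0,1)^{\ell m-n}$. Finally, an $N$-tuple of points has a \emph{collision} at level $j$ if $a_j$ takes the same value at two of its entries.

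The following lemma says that the labels of a segment can be prescribed independently of its end states.

\begin{lem}\label{labels}
Let $\mu$ be a probability measure on $N$-tuples of pairwise distinct points of $\mathbb{R}^{n+m}$. The maps $a_j$ can be chosen such that
\begin{equation}
e(P_w)\supset\overline{\mathcal{O}}\times\overline{\mathcal{O}}\,,\quad e(P_w')\supset[0,1]^{2n}\label{rich}
\end{equation}
for every type $w$, and such that the collisions at level $j$ have $\mu$-measure at most $N^2/q_j$.
\end{lem}

\begin{pf}
It suffices to prove (\ref{rich}) for types whose depths all equal some $j$. For $j=0$ this was shown above. Suppose that $a_1,\ldots,a_{j-1}$ have been chosen. Let $w$ be one of the finitely many types with all depths $j-1$, and let $b_0\in\overline{\mathcal{O}}\times\overline{\mathcal{O}}$.

Take a segment in $P_w$ with ends $b_0$. As it is movable, a small change within $e^{-1}(b_0)$ makes its points pairwise distinct. Moreover, in some direction of $\ker\mathrm{d}e$ all its points have a nonzero velocity, because finitely many proper subspaces do not cover this space. Since $e$ is a submersion, we obtain a compact ball $B$ around $b_0$ and a smooth family of segments in $P_w$ with ends $b\in B$ and a parameter $t\in[0,1]$. After shrinking the family, its points $z_i(b,t)$ satisfy
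\begin{align*}
|z_i(b,t)-z_i(b,t')|&\ge\gamma|t-t'|\,,\\
|z_i(b,t)-z_{i'}(b,t')|&\ge\gamma\quad(i\ne i')
\end{align*}
for some $\gamma>0$. By compactness, finitely many such families cover all end states for all $w$. The same applies to the sets $P_w'$.

Now assign independent, uniformly distributed labels $a_j$ to the cubes of a grid of mesh $\eta<\gamma/5$. Fix a family, a point $b$, and desired labels $w_{i,j}$. Let $t$ run through the multiples of $5\eta/\gamma$ in $[0,1]$. The closed balls of radius $\eta$ around the points $z_i(b,t)$ meet disjoint collections of at most $3^{n+m}$ cubes each. Call $t$ successful if $a_j=w_{i,j}$ on the ball around $z_i(b,t)$ for every $i$. These events are independent, and each has a probability of at least $\theta=q_j^{-\ell3^{n+m}}$. Thus, the probability that no $t$ is successful is at most $(1-\theta)^{\gamma/(5\eta)}$.

The family is Lipschitz. Hence there are $O(\eta^{-2n})$ points $b^*\in B$ such that every $b\in B$ has a $b^*$ with $|z_i(b,t)-z_i(b^*,t)|<\eta$ for all $i$ and $t$. A success at $b^*$ gives the desired labels in neighborhoods of the points $z_i(b,t)$. Summing over the points $b^*$, the families and the desired labels, we find that (\ref{rich}) holds at depth $j$ with a probability that tends to one as $\eta\to0$.

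The expected $\mu$-measure of the collisions tends to $\binom{N}{2}/q_j$, because distinct points eventually lie in distinct cubes. For small $\eta$, Markov's inequality shows that this measure exceeds $N^2/q_j$ with a probability of at most $1/2$. Hence some choice of $a_j$ meets both requirements. \qed
\end{pf}

We can now prove Theorem \ref{main}. Apply Lemma \ref{labels} to the average $\mu$ of three distributions of segments of length $N$. The first one has a positive density on the segments of (\ref{sys}). The second one is that of (\ref{reg}) for a uniformly distributed signal. The third one is that of the given random trajectory, or again the first one if none is given. In all three cases the points are almost surely distinct.

\paragraph*{Maps between segments}
Lemma \ref{triv} with $g=0$ gives an almost-diffeomorphism $h$ from $\mathcal{O}$ to $(0,1)^n$. By (\ref{rich}), the lemma also applies to the end maps on
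\[
P_w\cap e^{-1}(\mathcal{O}\times\mathcal{O})\quad\text{and}\quad P_w'\cap e^{-1}((0,1)^{2n})\,,
\]
whose fibers have the same dimension $\ell m-n\ge1$. For each type $w$ we thus get an almost-diffeomorphism $\Theta_w$ from the first set to the second one with
\begin{equation}
e\circ\Theta_w=(h\times h)\circ e\,.\label{ends}
\end{equation}

\paragraph*{Markers}
For any sequence $z$ in $\mathbb{R}^{n+m}$ we select time-steps, called markers, in levels $j=1,2,\ldots$ A time-step is \emph{covered} once there is a marker at a distance less than $N$. At level $j$, let $S$ consist of the uncovered $k$ for which $a_j(z(k))\ne a_j(z(k'))$ for all other uncovered $k'$ with $|k-k'|<N$. Then $a_j$ labels $S$ properly. The set $M$ of Lemma \ref{cv} is added to the markers, after which all of $S$ is covered.

Let $d(k)$ be the level at which $k$ becomes covered. By construction, $d(k)\le j$ unless one of the windows of length $N$ that contain $k$ has a collision at level $j$. If all $d(k)$ are finite, the distances between consecutive markers lie in $\{N,\ldots,2N-1\}$.

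The procedure inspects only the labels $a_j(z(k))$ with $j\le d(k)$. Furthermore, the outcome of level $j$ at $k$ depends only on the outcome of level $j-1$ and on inspected labels of level $j$ within distance $C2^j$, since $\log^*q_j=2^j$. By induction on the level, we obtain two properties:
\begin{enumerate}
\item[(M1)] A sequence that shares all inspected labels of $z$ has the same markers and the same depths $d(k)$.
\item[(M2)] To get the same outcome of the first $j$ levels at $k$, it suffices to share the inspected labels of these levels within distance $C2^{j+1}$ of $k$.
\end{enumerate}

\paragraph*{The flat output}
If all $d(k)$ are finite, the markers cut a trajectory into blocks, each running from a marker to the time-step before the next one. The length, the depths and the inspected labels of a block form a type $w$. We call the trajectory regular if every block lies in the domain of the corresponding $\Theta_w$. Regular signals are defined in the same way, with (\ref{reg}) and the images of the maps $\Theta_w$.

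Given a regular trajectory, replace each block by its image under $\Theta_w$. By (\ref{ends}), the images fit together to a trajectory of (\ref{reg}), i.e., to a signal in $\mathcal{Y}$. All inspected labels are preserved. By (M1), the signal has the same markers and types, so it is regular. The same procedure with the maps $\Theta_w^{-1}$ sends regular signals to regular trajectories, and the two procedures are inverse to each other. Both commute with the time shift.

Consider a regular trajectory with $d(k)\le j$ for $|k|\le2N$. By (M2), the position and the type of the block that contains the time-step $0$ are determined by finitely many inspected labels within distance $C2^j$. By the definition of $P_w$, these labels are constant in a neighborhood of the corresponding segment. In a possibly smaller neighborhood, $y(0)$ therefore consists of components of one fixed diffeomorphism $\Theta_w$. Likewise, $z(0)$ is locally obtained by selecting signal values, applying $\Theta_w^{-1}$, and restricting to one time-step. This is a composition of submersions. Hence Definition \ref{def} is satisfied, and
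\begin{equation}
\max_{|k|\le2N}d(k)\le j\quad\Longrightarrow\quad r_\varphi,r_F\le C_12^j\,,\label{radius}
\end{equation}
where $C_1$ depends only on $N$.

\paragraph*{Estimates}
A trajectory with states in $\mathcal{O}$ is regular if it avoids the following segments:
\begin{itemize}
\item those of length $N$ with a collision at every level,
\item those with a point on a face of one of the grids,
\item those of length at least $N$ that are not movable,
\item those in some $P_w\cap e^{-1}(\mathcal{O}\times\mathcal{O})$ that lie outside the domain of $\Theta_w$.
\end{itemize}
The first set is null by Lemma \ref{labels} and the choice of $\mu$. The others are countable unions of null sets. The same argument applies to signals, which proves (a).

At most $5N$ windows of length $N$ meet $[-2N,2N]$. For a uniformly distributed signal, each of them has a collision at level $j$ with a probability of at most $3N^2/q_j$. With (\ref{radius}),
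\[
\mathbb{P}(r_F>C_12^j)\le\frac{15N^3}{\tow(2^j)}\,.
\]
Taking the largest $j$ with $C_12^j\le r$ yields (\ref{upper}), where small $r$ are absorbed in the constant. The estimate for $r_\varphi$ is identical. This completes the proof of Theorem \ref{main}.

\subsection{Smooth Flat Outputs for Multi-input Systems}

The above flat output may jump across its singular set. With at least two inputs this can be avoided near an equilibrium, since one input can then be left unchanged and used in place of a clock.

\begin{thm}\label{smooth}
Let $m\ge2$ and $f(0,0)=0$, and let the linearization at the origin be reachable. There are a linear flat output $y_{lin}$ of this linearization and constants $\delta,C>0$ such that, for every integer $L\ge1$ and every $\eta\in(0,1)$, the system (\ref{sys}) has a time-invariant flat output with the following properties.
\begin{enumerate}
\item[(a)] $y^1=y_{lin}^1$ and $\sup|y-y_{lin}|\le C\sup|z|^2$.
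\item[(b)] Every trajectory with $\sup|z|<\delta$ and every signal with $\sup|y|<\delta$ is regular, provided that
\begin{equation}
\max_{0\le i<L}|y^1(k+i)-y^1(k+p+i)|>\eta\label{aper}
\end{equation}
for all $k\in\mathbb{Z}$ and $1\le p<n$.
\item[(c)] $r_\varphi,r_F\le C(L+\log^*(1/\eta))$.
\end{enumerate}
\end{thm}

Thus, only arbitrarily thin neighborhoods of subspaces of arbitrarily high codimension $L$ are excluded, and $\delta$ depends neither on $L$ nor on $\eta$.

\begin{pf}
By the lemma of \cite{Hey}, if $(A,B)$ is reachable and $b\ne0$ lies in the image of $B$, then $(A+BK,b)$ is reachable for some $K$. After a linear feedback we may therefore assume that the linearization is reachable with $u^m$ alone. In the corresponding controller form, $x^{i,+}-x^{i+1}$ is a linear function of $u^1,\ldots,u^{m-1}$ for $i<n$. Hence $y_{lin}=(u^1,\ldots,u^{m-1},x^1)$ is a flat output of the linearization.

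Write $f=Ax+Bu+g(z)$ with $g=O(|z|^2)$. For a sequence $\lambda$ in $[0,1]$, consider
\begin{equation}
x(k+1)=Ax(k)+Bu(k)+\lambda_kg(z(k))\,.\label{interp}
\end{equation}
Suppose that a single value $\lambda_k$ is changed to $\lambda_k'$. Keep $x(k)$ and $u^1,\ldots,u^{m-1}$, and adjust $u^m(k),\ldots,u^m(k+n-1)$ such that $x(k+n)$ remains the same. The relevant Jacobian at the origin is the regular reachability matrix of $u^m$. By the implicit function theorem, the correction exists and is unique on a ball that does not depend on $\lambda$. It is smooth in all data, alters only $z(k),\ldots,z(k+n-1)$, and is undone by exchanging $\lambda_k$ and $\lambda_k'$. On trajectories with $\sup|z|\le\rho$, its size is at most
\begin{equation}
C_2|\lambda_k-\lambda_k'|\rho^2\,.\label{corr}
\end{equation}
Corrections at mutual distances of at least $n$ do not interfere.

We now construct weights that switch off all $\lambda_k$. Let $|y^1|<1$, and let (\ref{aper}) hold. For a grid of mesh $\eta$ in $\mathbb{R}$, label $k$ by the cells of $y^1(k),\ldots,y^1(k+L-1)$. This labeling is proper for $N=n$ and uses at most $(2/\eta+2)^L$ labels. Lemma \ref{cv} computes the color of $k$ from
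\[
T\le C(L+\log^*(1/\eta))
\]
consecutive values of $y^1$. We do this for the $T+1$ grids
\[
G_s=\eta\big(\mathbb{Z}+\tfrac{s}{T+1}\big)\,,\quad s=0,\ldots,T\,.
\]
Choose smooth functions $\beta_s:\mathbb{R}\to[0,1]$ that vanish near $G_s$ and equal one at distances of at least $\eta/(3T+3)$ from $G_s$. For each grid and each color, define a weight at $k$ as follows. If $k$ has this color for this grid, take the product of $\beta_s$ over the $T$ values used. Otherwise, take zero.

We obtain $J=6^{n-1}(T+1)$ weights $\psi_k^1,\ldots,\psi_k^J$. They are smooth in $y^1$, since the color is locally constant on the support of the product. For fixed $j$, the time-steps with $\psi_k^j\ne0$ have mutual distances of at least $n$. Every real number has $\beta_s<1$ for at most one $s$. Hence, for each $k$ there is a $j$ with $\psi_k^j=1$.

Put $\lambda_k^0=1$ and $\lambda_k^j=(1-\psi_k^j)\lambda_k^{j-1}$, so that $\lambda^J=0$. In round $j$, apply the corrections from $\lambda^{j-1}$ to $\lambda^j$ at all $k$ simultaneously. The round is smooth, since it adds up smooth corrections that vanish with the weights. As $y^1=u^1$ never changes, the same weights are available for undoing it. After $J$ rounds, (\ref{interp}) is the linear system, and we let $y$ be its flat output.

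Each $\lambda_k$ has total variation one over all rounds. By (\ref{corr}), each $z(k)$ moves in total by at most $nC_2\rho^2$, as long as all stages are bounded by $\rho$. Fix a small $\rho$ with $nC_2\rho\le1/4$. Call a trajectory or a signal regular if it satisfies (\ref{aper}) and all its stages are bounded by $\rho$. Starting from either end with the bound $\rho/2$, this is the case whenever (\ref{aper}) holds. This gives (b), and the same estimate with $\min(\rho,2\sup|z|)$ in place of $\rho$ gives (a).

Each round extends the dependence by at most $n$ time-steps, and the weights are computed only once. Thus $nJ+T+n$ shifts suffice in both directions, which is (c). Finally, the two maps are inverse to each other on neighborhoods of sufficiently long segments, so that $F$ is a submersion. \qed
\end{pf}

\section{A Lower Bound for the Number of Shifts}

In this section, we show that the tower function cannot be avoided. Only one direction of the correspondence is needed. A \emph{parameterization of length} $s$ is a smooth submersion $F:V\to\mathcal{Z}$ on an open set $V\subset\mathcal{Y}^s$ such that
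\begin{equation}
F_x(y_2,\ldots,y_{s+1})=f(F(y_1,\ldots,y_s))\label{par}
\end{equation}
whenever both windows belong to $V$.

We say that the system has a \emph{rectangle} at a point of $\mathcal{Z}$ if there are smooth germs with
\begin{equation}
f(\bar x(\sigma),\bar u(\sigma,\tau))=\bar x^+(\tau)\,,\label{rect}
\end{equation}
where $(\bar x(0),\bar u(0,0))$ is the given point and the curves $\bar x$ and $\bar x^+$ have nonzero velocities. In other words, every state on one curve can be steered in one step to every state on another curve. Rectangles play the role of the lines in the ruled manifold condition of \cite{Slu} and \cite{Rou}. A related condition for forward-flatness can be found in \cite{KDS}.

\begin{thm}\label{low}
Suppose that the points with a rectangle are nowhere dense in $\mathcal{Z}$. Then the domain $V$ of a parameterization of length $s$ is not dense in $\mathcal{Y}^s$, and its complement has a probability of at least $1/\tow(2s+1)$.
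\end{thm}

\begin{pf}
Suppose that one of the assertions fails, and put $q=\tow(2s)$. Consider the open set of all configurations $(y_1,\ldots,y_q)\in\mathcal{Y}^q$ with $(y_{i_1},\ldots,y_{i_s})\in V$ for all $i_1<\cdots<i_s$. It is nonempty. If $V$ is dense, it is a finite intersection of open dense sets. In the other case it has a positive probability, as there are at most $2^q=\tow(2s+1)$ increasing tuples.

Let $V^\circ$ consist of the points of $V$ with two properties. First, $F$ lies outside the closure of the points with a rectangle. Second, each of the $s$ partial Jacobians $\partial_{y_i}F_x$ is either nonzero or vanishes in a whole neighborhood. This set is open, and it is dense in $V$ because $F$ is an open map. After a small change of the configuration, all increasing $s$-tuples lie in $V^\circ$. Color each of them by the pair $(\alpha,\beta)$ of the first and the last position with a nonzero partial Jacobian. There are at most $s^2\le\tow(s)$ colors.

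We claim that $(i_1,\ldots,i_s)$ and $(i_2,\ldots,i_{s+1})$ have the same color for some $i_1<\cdots<i_{s+1}$. Suppose not, and argue as in \cite{Lin}. Color each increasing $(s-1)$-tuple by the set of colors of its extensions to the right. The color of $(i_1,\ldots,i_s)$ belongs to the set of $(i_1,\ldots,i_{s-1})$, but not to that of $(i_2,\ldots,i_s)$. Thus consecutive tuples again have different colors, and the number of colors has been exponentiated once. After $s-1$ repetitions, all $q$ indices have different colors, although there are at most $\tow(2s-1)<q$ colors. This proves the claim.

Renumber the values of this $(s+1)$-tuple as $y_1,\ldots,y_{s+1}$. Near it, the state $x=F_x(y_1,\ldots,y_s)$ depends only on $y_\alpha,\ldots,y_\beta$, and $x^+=F_x(y_2,\ldots,y_{s+1})$ depends only on $y_{\alpha+1},\ldots,y_{\beta+1}$. Move $y_\alpha$ with a parameter $\sigma$ such that $x$ has a nonzero velocity. Move $y_{\beta+1}$ with a parameter $\tau$ such that $x^+$ has a nonzero velocity. Then $x$ is independent of $\tau$, and $x^+$ is independent of $\sigma$. By (\ref{par}) we obtain a rectangle, in contradiction to the definition of $V^\circ$. \qed
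\end{pf}

The next two propositions show that the conclusion of Theorem \ref{low} is the typical case.

\begin{prop}\label{gen}
For $n>m$, there is a nonzero polynomial $\Delta$ in the partial derivatives of $f$ of orders $1,\ldots,4n$ which vanishes at every point with a rectangle. It depends only on $n$ and $m$.
\end{prop}

\begin{pf}
Consider Taylor polynomials of degree $d=4n$ without constant terms, and let $\mathcal{J}$ be the space of those of $f$. There are $D=d(d+3)/2$ monomials of degrees $1,\ldots,d$ in $(\sigma,\tau)$. The Taylor polynomials of $\bar x,\bar x^+,\bar u$ thus have $2nd+mD$ coefficients.

By (\ref{rect}) we have $\partial_\tau\bar u\ne0$, so $(\bar x,\bar u)$ is an immersion. Composition with an immersion is a surjective linear map on Taylor polynomials. For fixed $\bar x,\bar x^+,\bar u$, equation (\ref{rect}) therefore imposes $nD$ independent affine conditions on $\mathcal{J}$. The elements of $\mathcal{J}$ that admit a rectangle hence lie in a semialgebraic set of codimension at least
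\[
(n-m)D-2nd\ge6n\,.
\]
Such a set is contained in an algebraic hypersurface. \qed
\end{pf}

We call a system with $n>m$ \emph{generic} if $\Delta\ne0$ on a dense subset of $\mathcal{Z}$. This holds near every point with $\Delta\ne0$. If $f$ is analytic and $\mathcal{Z}$ is connected, one such point suffices for all of $\mathcal{Z}$.

For a single input, the exceptional systems can be identified exactly. The reduction used below is the classical one for discrete-time feedback linearization, cf. \cite{Gri}.

\begin{prop}\label{single}
Let $m=1$, let $f$ be analytic with $f(0,0)=0$, and let the linearization at the origin be reachable. If the system is not static feedback linearizable around the origin, then the conclusion of Theorem \ref{low} holds for every sufficiently small neighborhood $\mathcal{Z}$.
\end{prop}

\begin{pf}
We use induction on $n$. For $n=1$ the system is linearizable, and there is nothing to prove. For $n\ge2$, we have $\partial_uf\ne0$ near the origin, and $\ker\mathrm{d}f$ is spanned by an analytic vector field $\kappa$. Consider
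\begin{equation}
\kappa(\partial_uf)\wedge\partial_uf\,,\label{proj}
\end{equation}
where $\kappa$ differentiates componentwise. For a rectangle, the curve $\sigma\mapsto(\bar x(\sigma),\bar u(\sigma,0))$ lies in a fiber of $f$. Differentiating (\ref{rect}) with respect to $\tau$ shows that the direction of $\partial_uf$ is constant along this curve. Hence (\ref{proj}) vanishes at every point with a rectangle. If it does not vanish identically, its zeros are nowhere dense, and Theorem \ref{low} applies.

Otherwise, the direction of $\partial_uf$ depends locally only on $f(x,u)$ and defines an analytic line field on the state space. In coordinates that straighten this field, $f^1,\ldots,f^{n-1}$ are independent of $u$. They form a subsystem with the state $(x^1,\ldots,x^{n-1})$, the input $x^n$, and a reachable linearization. If the subsystem were static feedback linearizable, its linearizing state and input would be linearizing state coordinates for the whole system. Thus the induction hypothesis applies to it. For every parameterization $F$ of the whole system, $F_x$ is a parameterization of the subsystem with the same domain, and the assertion follows. \qed
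\end{pf}

\begin{cor}\label{law}
Let the system be generic with $n>m$, or as in Proposition \ref{single} with a sufficiently small $\mathcal{Z}$.
\begin{enumerate}
\item[(a)] Every time-invariant flat output for which almost every signal in a cube $\mathcal{Y}$ is regular satisfies (\ref{lower}) for all $r$.
\item[(b)] Every time-invariant flat output with $r_F\le r$ and property (b) of Theorem \ref{smooth} satisfies $r\ge\frac14\log^*(1/\eta)-C$, where $C$ depends only on $n$ and $\delta$.
\end{enumerate}
\end{cor}

\begin{pf}
Put $s=2r+1$. For (a), let $V\subset\mathcal{Y}^s$ be the union of the neighborhoods in Definition \ref{def}(ii) for this $r$. The windows of regular signals are dense. Therefore the branches agree on overlaps and satisfy (\ref{par}), so they form a parameterization of length $s$. A regular signal has $r_F\le r$ exactly if its window lies in $V$. This gives (\ref{lower}).

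For (b), we may assume that $s\ge n$ and that $\eta$ is small. Take $\mathcal{Y}=(-\delta/2,\delta/2)^m$. Let $V$ consist of the windows in which any two first components at distinct time-steps less than $n$ apart differ by more than $\eta$. Such a window, or two consecutive ones, can be extended to a signal with the same property, and this signal is regular. We thus have a parameterization on $V$. The complement of $V$ has a probability of at most $2sn\eta/\delta$. Hence $1/\eta\le(2sn/\delta)\tow(2s+1)$, which implies the assertion. \qed
\end{pf}

\section{Examples}

In the following, we apply the results to a mechanical system and to an academic polynomial system.

\subsection{A Single-input System}

An Euler discretization of the normalized ball and beam model with step size $T>0$ and gravity constant $g>0$ reads
\begin{equation}
\begin{aligned}
x^{1,+}&=x^1+Tx^2\\
x^{2,+}&=x^2+T\big(x^1(x^4)^2-g\sin x^3\big)\\
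x^{3,+}&=x^3+Tx^4\\
x^{4,+}&=x^4+Tu\,.
\end{aligned}\label{bb}
\end{equation}
Its linearization at the origin is reachable. The first three equations form a subsystem with the input $x^4$, whose input direction is $(0,2x^1x^4,1)$. On the fiber of this subsystem through the origin, parameterized by $x^4=\sigma$, we have
\[
x^1x^4=gT^3\sigma^2+O(\sigma^4)\,.
\]
Hence (\ref{proj}) does not vanish identically for the subsystem, and the proof of Proposition \ref{single} applies. Near the origin, (\ref{bb}) has no parameterization of fixed length on a dense set of windows. Nevertheless, it has a time-invariant flat output along almost all small trajectories by Theorem \ref{main}, and the best possible decay of $\mathbb{P}(r_F>r)$ lies between (\ref{lower}) and (\ref{upper}).

\subsection{A Two-input System}

With the complex variables $p=x^1+\mathrm{i}x^2$ and $v=u^1+\mathrm{i}u^2$, consider on $\mathcal{Z}=\mathbb{R}^3\times\mathbb{R}^2$ the system
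\begin{equation}
\begin{aligned}
p^+&=v\\
x^{3,+}&=x^3+\operatorname{Re}\big(v+pv+\tfrac14(pv)^2\big)\,.
\end{aligned}\label{ex2}
\end{equation}
It is submersive, and its linearization at the origin is reachable. Moreover, the inputs $v=0,\rho,0,p_f$ with a suitable real $\rho$ steer any state to any final state $(p_f,x_f^3)$ in four steps. Thus Theorem \ref{main} applies on every nonempty bounded open set $\mathcal{O}$, and Theorem \ref{smooth} applies near the origin.

For a rectangle we have $p=p(\sigma)$ and $v=v(\tau)$. Both derivatives $p'$ and $v'$ are nonzero, since otherwise (\ref{ex2}) would force the velocity of $\bar x$ or of $\bar x^+$ to vanish. Applying $\partial_\sigma\partial_\tau$ to the second equation yields
\[
\operatorname{Re}\big((1+pv)p'v'\big)=0\,.
\]
Where $1+pv\ne0$, the sum $\arg(1+pv)+\arg p'+\arg v'$ is therefore constant. Applying $\partial_\sigma\partial_\tau$ to this sum gives
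\[
\operatorname{Im}\frac{p'v'}{(1+pv)^2}=0\,.
\]
Consequently, rectangles occur only on the nowhere dense set $\operatorname{Re}\big((1+pv)^3\big)=0$. Theorem \ref{low}, and with it the proof of Corollary \ref{law}, applies on all of $\mathcal{Z}$. In particular, the least number of shifts of a parameterization that covers all small signals satisfying (\ref{aper}) is, for fixed $L$, of the exact order $\log^*(1/\eta)$.

\section{Conclusion}

We have shown that controllability along trajectories with a reachable linearization, in the sense of Assumption \ref{ass}, is sufficient for a time-invariant, piecewise smooth flat output along almost all trajectories. The price is a number of shifts that depends on the trajectory. For generic systems with more states than inputs, and locally for analytic single-input systems that are not static feedback linearizable, this price is unavoidable: excluding a set of measure $\varepsilon$ leaves a number of shifts of the order $\log^*(1/\varepsilon)$. It remains open whether Theorem \ref{smooth} has a single-input counterpart, and whether non-generic multi-input systems can require a number of shifts that is unbounded but grows more slowly than the iterated logarithm.

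\end{document}
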